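# Three Scenarios Decide Total Unimodularity of Stochastic Programs with Fixed Matrices, with Application to Staffing and Scheduling

Claude

*Autonomous unpublished manuscript*

We study when the integrality requirements of an entire stochastic program can be removed. The technology and recourse matrices are the same in every scenario. We prove that if the extensive-form matrix is totally unimodular for three scenarios, then it is totally unimodular for any number of scenarios. Two scenarios do not suffice. The property is therefore recognizable in polynomial time, and so is its multistage analogue. The proof shows that each indecomposable recourse block depends on the first stage only through the pairwise differences of certain linear forms, and its value function turns out to be submodular in these forms.

This structure yields a mixed-integer extension of the Hoffman–Kruskal theorem. Suppose that the three-scenario matrix is totally unimodular, the first stage is integer, and the recourse is continuous. Then, for arbitrary real right-hand sides, an explicit formula gives the convex hull one scenario at a time. Instances with rational data and finite bounds can be solved in polynomial time. If only the two-scenario matrix is assumed to be totally unimodular, feasibility is NP-complete.

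For the staffing model of Kim and Mehrotra with a freely chosen staffing level in each period, the condition holds exactly when a graph formed by the shifts is outerplanar. Their rounding inequalities then describe the convex hull of the whole model.

## 1. Introduction

Staffing decisions are made in whole workers and before demand is known. They lead to stochastic integer programs that grow with the number of demand scenarios, so it matters which integrality requirements can be dropped. Kim and Mehrotra (2015) settled this for the second stage of their integrated staffing and scheduling model, iStaff. Its recourse matrix is totally unimodular (TU), and one mixed-integer rounding (MIR) inequality per period makes the second stage integral even though demand is fractional. The first stage still had to be solved by branching. The authors point out two obstacles to using the theory of TU stochastic programs (Kong et al. 2013): the matrix of the whole problem is not TU, and the right-hand side is not integer.

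We take up both obstacles for general two-stage programs. With first-stage matrix $A$, technology matrix $T$, recourse matrix $W$, and $S$ scenarios, the extensive form has the matrix

$$
M_S=\begin{bmatrix}A&&&\\ T&W&&\\ \vdots&&\ddots&\\ T&&&W\end{bmatrix}.
$$

We ask which matrices make $M_S$ TU however many scenarios are sampled. We also ask what this property gives when the right-hand side is fractional. The first question concerns infinitely many matrices. The second lies outside the classical theory, because mixed-integer feasibility with a TU matrix is NP-complete (Conforti et al. 2009).

**Contributions of this paper.** Both questions are answered by the matrix $M_3$.

1. *Three scenarios suffice* (Theorem 1). If $M_3$ is TU, then every $M_S$ is TU. We determine the structure that this forces on the recourse problem and compute it in polynomial time.

2. *Real right-hand sides are allowed* (Theorems 2 and 3). If $M_3$ is TU, we give the convex hull of the problem with integer first stage and continuous recourse. We also give a polynomial-time algorithm for rational data and finite bounds. With $S=1$, these results apply to any mixed-integer program whose matrix stays TU when its continuous part is tripled.

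3. *The number three is best possible* (Proposition 6). Total unimodularity of $M_2$ does not imply that of $M_3$, and it leaves mixed-integer feasibility NP-complete.

4. *The condition can be read off a shift menu* (Theorem 4). For iStaff with freely chosen period staffing levels, it holds if and only if the shift graph is outerplanar. In that case the MIR inequalities remove the need to branch in either stage.

**Organization of this paper.** Section 2 reviews related work. Section 3 proves the three-scenario theorem, and Section 4 treats real right-hand sides. Section 5 applies the results to staffing. Section 6 states what remains open. Appendix A covers multistage programs.

## 2. Literature Review

### 2.1. Literature review of totally unimodular stochastic programs

Hoffman and Kruskal (1956) show that total unimodularity characterizes integrality for all integer right-hand sides. The decomposition of Seymour (1980) gives a polynomial-time test for any one matrix; see Schrijver (1986). Kong et al. (2013) study two-stage programs with a TU extensive form. They extend total unimodularity to sets of matrices and give several sufficient conditions. Sun et al. (2015) give sufficient conditions for multistage programs. We know of no earlier result showing that a constant number of scenarios decides the property for all sample sizes.

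For general integer matrices, Eisenbrand and Rothvoss (2026) show that the integer hull depends affinely on the right-hand side within suitable residue classes. Ligthart (2026) proves the corresponding convexity of value functions with separable convex objectives. The resulting algorithms are polynomial when the size and entries of a scenario block are bounded. Our results restrict the matrices more, but place no bound on the size of either stage.

### 2.2. Literature review of tight formulations with fractional right-hand sides

Two families of results are closest to Section 4. In the first, the integer variables have a TU matrix and each continuous variable penalizes a single row (Miller and Wolsey 2003, Kim and Mehrotra 2015). Bansal et al. (2018) develop tight second-stage formulations for further structured sets.

In the second, the whole matrix is TU with at most two nonzeros per row (Conforti et al. 2009). This family includes the mixing set of Günlük and Pochet (2001). Its extended formulation can have exponential size, although optimization over this family can also be reduced to submodular minimization. Both families satisfy our condition (Corollary 2).

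Several of our tools are classical. We describe unimodularity through pure lattices, as do Danilov and Koshevoy (2004). Heller (1957) shows that the edge vectors of a simplex form a maximal unimodular set. Our induction uses ear decompositions of connected matroids (Tutte 1965) and the existence of a bounded cell in the associated arrangement (see Greene and Zaslavsky 1983). The exchange argument of Section 4.1 is in the spirit of Gale and Politof (1981). We use the convex extension of L-convex functions from Murota (2003).

## 3. Stochastic Programs with Fixed Matrices

### 3.1. Model description and formulation

Let $A\in\mathbb Z^{m_0\times p}$, $T\in\mathbb Z^{m\times p}$, and $W\in\mathbb Z^{m\times n}$, where $W$ has no zero column. A *box* is a product of closed intervals, possibly unbounded. Given boxes $D_0,\dots,D_S$, consider

$$
\begin{aligned}
\min\quad & q_0^\top x+\sum_{s=1}^S q_s^\top y_s\\
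\text{s.t.}\quad &(Ax,\,x)\in D_0,\qquad (Tx+Wy_s,\,y_s)\in D_s\quad (s=1,\dots,S),\\
&x\in\mathbb Z^p,\qquad y_s\in\mathbb R^n .
\end{aligned}\tag{SP}
$$

Scenario probabilities are included in the costs $q_s$. When $W$ is TU, integer recourse reduces to the case in which the boxes have integer endpoints.

Write $\langle B\rangle$ for the lattice generated by a set $B$ of integer vectors. Such a lattice is *pure* if it contains every integer vector in its linear span. An integer matrix $M$ is TU if and only if every set of rows of $\binom{M}{I}$ generates a pure lattice. Indeed, independent rows of a TU matrix have a maximal minor equal to $\pm1$. Conversely, the rows through a nonsingular submatrix, together with the unit vectors of the other columns, generate a lattice whose index is the absolute value of its determinant.

The following definitions assume that $W$ is TU. Let $E$ index the rows $(t_e,w_e)$ of $\begin{bmatrix}T&W\\0&I\end{bmatrix}$. A *cycle* is a vector $c\in\mathbb R^E$ with $\sum_e c_ew_e=0$. A *circuit* is a nonzero cycle of minimal support, scaled to have entries in $\{0,\pm1\}$. Every cycle $c$ is a nonnegative combination of circuits that *conform* to it, meaning that their nonzero entries have the signs of the corresponding entries of $c$. If $c$ is integer, the coefficients can be chosen integer (Schrijver 1986).

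**Table 1** Notation for a set $F\subseteq E$

| Symbol | Meaning |
|---|---|
| $C(F)$ | space of cycles supported in $F$ |
| $\gamma(c)$ | the first-stage vector $\sum_e c_et_e$ |
| $\Gamma(F)$ | $\{0\}\cup\{\gamma(c): c\in C(F)\text{ is a circuit}\}$ |
| $\Lambda(F)$ | $\langle\Gamma(F)\rangle$, the image under $\gamma$ of the integer cycles in $C(F)$ |

A nonempty set $F$ is *connected* if any two of its elements, distinct or not, lie in the support of a circuit in $C(F)$. The union of two intersecting connected sets is connected. The maximal connected sets $E_1,\dots,E_K$ partition $E$ and are called *blocks*. They correspond to the finest block-diagonal form of $W$, with each zero row forming its own block (Oxley 2011).

**Proposition 1.** *Let $W$ be TU. Then $M_S$ is TU if and only if*

$$
\langle B\rangle+\Lambda(F_1)+\dots+\Lambda(F_S)\tag{1}
$$

*is pure for every set $B$ of rows of $\binom AI$ and all $F_1,\dots,F_S\subseteq E$.*

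*Proof.* A set of rows of $\binom{M_S}{I}$ is specified by $B,F_1,\dots,F_S$. Let $L$ be the lattice it generates, and let $L_0$ be (1). The vectors of $L$ with zero $y$-coordinates form $L_0$, and the same holds for the linear spans. Thus purity of $L$ implies purity of $L_0$.

Conversely, let $v$ be an integer vector in the span of $L$. Since $W$ is TU, its $y_s$-part is an integer combination of $\{w_e:e\in F_s\}$. Subtracting a vector of $L$ therefore leaves an integer vector in the span of $L_0$. If $L_0$ is pure, then $v\in L$. $\square$

### 3.2. Properties of the recourse blocks

Call a set $R\subseteq\mathbb Z^p$ *complete* if

$$
R=\{a_i-a_j:0\le i,j\le r\}
$$

for affinely independent integer points $a_0,\dots,a_r$. We call these points its *potentials* and allow $r=0$. For $J\subseteq\{0,\dots,r\}$, put $R_J=\{0\}\cup\{a_i-a_j:i,j\in J\}$. Our aim is Proposition 4, which shows that each $\Gamma(E_k)$ is complete when $M_3$ is TU.

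An *ear extension* of a connected set $F$ is a connected set $F'\supset F$ with $\dim C(F')=\dim C(F)+1$.

**Proposition 2.** *Let $G\subseteq E$ be connected.*

*(a) For each $e\in G$, the affine space $\{c\in C(G):c_e=1\}$ contains a polytope $\Pi$ of full dimension whose vertices are circuits and whose edges are parallel to circuits.*

*(b) Every connected proper subset $F$ of $G$ has ear extensions in $G$. Their cycle spaces together span $C(G)$.*

*Proof.* (a) For positive weights $\rho$, let $c(\rho)$ minimize $\sum_{f\in G}\rho_fc_f^2$ on the affine space. Each coordinate $c_f(\rho)$ is a rational function of $\rho$, and none vanishes identically. To see this, take a circuit through $e$ and $f$, with weight $\varepsilon$ on its support and weight one elsewhere. The minimum is $O(\varepsilon)$. Hence $c(\rho)$ stays bounded and tends to zero off the support as $\varepsilon\to0$, so it converges to that circuit.

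Fix $\rho$ for which all these coordinates are nonzero. Let $\Pi$ consist of the points of the affine space that conform to $c(\rho)$. This set has full dimension. Optimality gives $\sum_f\rho_fc_f(\rho)d_f=0$ for all $d\in C(G)$ with $d_e=0$. Thus every circuit conforming to $c(\rho)$ has $e$-coordinate one, and $\Pi$ is the convex hull of these circuits. The direction of an edge spans a one-dimensional subspace of $C(G)$ defined by setting coordinates to zero. It is therefore a multiple of a circuit.

(b) Fix $e\in F$. By (a), the circuits through $e$ span $C(G)$, so at least one is not in $C(F)$. Let $c$ be any such circuit. Project $C(G)$ onto the coordinates $G\setminus F$. The kernel of this projection is $C(F)$. The projection of $c$ is a sum of minimal-support vectors of the projected space, each with support $P\subseteq\operatorname{supp}(c)\setminus F$.

For each such $P$, we have $\dim C(F\cup P)=\dim C(F)+1$. A circuit in $C(F\cup P)\setminus C(F)$ uses all of $P$. It also meets $F$, because $P$ is a proper subset of $\operatorname{supp}(c)$. Hence $F\cup P$ is an ear extension. The cycle spaces of these extensions have a sum containing $C(F)$ and $c$. $\square$

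**Proposition 3.** *Let $R$ be complete, with potentials $a_0,\dots,a_r$.*

*(a) A set whose pairwise differences lie in $R$ is contained in a translate of $\{a_0,\dots,a_r\}$ or of $\{-a_0,\dots,-a_r\}$. In particular, every complete subset of $R$ is some $R_J$.*

*(b) Suppose that $G$ is connected, $\Gamma(G)=R$, and $\Gamma(F)$ is complete for every connected $F\subseteq G$. Then every $R_J$ equals $\Gamma(F)$ for some $F\subseteq G$.*

*Proof.* (a) Translate the set so that it contains zero. Its other points have the form $a_i-a_j$. Two distinct such points have their difference in $R$ only if they share the first index or share the second index. Pairwise adjacent edges of a bipartite graph have a common endpoint. Hence all the points share the first index, or all share the second.

(b) For $|J|\le1$, take $F=\emptyset$. For larger $J$, we remove one index at a time. It thus suffices to treat $r\ge2$ and $J=\{1,\dots,r\}$, and to produce a connected $F$.

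Choose a connected $F\subseteq G$ that is maximal subject to $\{0\}\ne\Gamma(F)\subseteq R_J$. Such a set exists because some circuit has image $a_1-a_2$. By (a), $\Gamma(F)=R_H$ with $H\subseteq J$ and $|H|\ge2$.

Every ear extension $F'$ in $G$ has $\Gamma(F')=R_{H'}$ with $H\subseteq H'$. Comparing dimensions gives $|H'|\le|H|+1$. Maximality then forces $H'=H\cup\{0\}$. By Proposition 2(b), $R$ lies in the span of $R_{H\cup\{0\}}$. Hence $H=J$. $\square$

**Proposition 4.** *If $M_3$ is TU, then $\Gamma(G)$ is complete for every connected $G\subseteq E$.*

*Proof.* We use induction on $\dim C(G)$. In dimension one, $\Gamma(G)=\{0,\pm\gamma(c)\}$ is complete.

Otherwise, repeated use of Proposition 2(b) shows that $G$ is an ear extension of a connected set $F$. By induction, $R=\Gamma(F)$ is complete, with potentials $a_0,\dots,a_r$. By Proposition 3(b), each $R_J$ is of the form $\Gamma(F')$. Call each $R_J$, and each single vector of $\Gamma(E)$, a *piece*. Proposition 1 gives the following fact.

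$$
\text{Any set of unit vectors and at most three pieces generate a pure lattice.}\tag{2}
$$

Every vector of $\langle R\rangle$ is uniquely $\sum_i n_ia_i$ with integers $n_i$ summing to zero. Fix $e\in G\setminus F$, and put

$$
\Delta=\{\gamma(c):c\in C(G)\text{ is a circuit},\ c_e=1\}.
$$

The cycles of $C(G)$ with $c_e=0$ are exactly those of $C(F)$. Hence $\Gamma(G)=R\cup\Delta\cup(-\Delta)$, and differences of points of $\Delta$ lie in $\langle R\rangle$. There are two cases.

*Case 1: $\Delta$ lies in the span of $R$.* Since $\langle R\rangle$ is pure, any nonzero $\delta\in\Delta$ is $\sum_i n_ia_i$ as above. Let $J=\{i:n_i>0\}$. The pieces $R_J$, $R_{J^c}$, and $\delta$ generate a sublattice of $\langle R\rangle$ of index $\sum_{i\in J}n_i$. By (2), this index is one. Thus $\delta\in R$, and $\Gamma(G)=R$.

*Case 2: $\Delta$ is disjoint from the span of $R$.* Let $\delta,\delta'\in\Delta$, and write $\delta'-\delta=\sum_i n_ia_i$. If $n_k\ne0$, the pieces $\delta$, $\delta'$, and $R_{\{k\}^c}$ generate a sublattice of $\langle R\rangle+\mathbb Z\delta$ of index $|n_k|$. Therefore

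$$
|n_k|\le1\quad\text{for all }k.\tag{3}
$$

It follows that the points of $\Delta$ can be written as $b+\sum_{i\in X}a_i$, with a common vector $b$ and sets $X$ of equal size.

Take $\Pi$ from Proposition 2(a). Its direction space is $C(F)$, so $\gamma(\Pi)$ has dimension $r$. The vertices of $\gamma(\Pi)$ lie in $\Delta$, and its edges are parallel to vectors of $R$. Thus the sets $X$ of two adjacent vertices differ by one exchange. We claim that the same is true of any two vertices.

Suppose not. Since the graph of a polytope is connected, two vertices differ by exactly two exchanges. Relabel the four indices involved as $1,2,3,4$, and absorb the common elements into $b$. The two vertices are then $b+a_1+a_2$ and $b+a_3+a_4$.

Fixing membership of all other indices defines a face whose vertices are among the six points $b+a_i+a_j$, $1\le i<j\le4$. These six points form an octahedron, in which our two vertices are opposite. The segment between them is not an edge, so it meets the convex hull of the other vertices of the face. This requires a second opposite pair. We may assume that it is $b+a_2+a_3$ and $b+a_4+a_1$.

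Let $L$ be the rank-four lattice generated by $R_{\{1,2,3,4\}}$ and $b+a_1+a_2$. In its span, declare the basis

$$
a_1-a_3,\qquad a_2-a_4,\qquad b+a_1+a_3,\qquad b+a_2+a_4
$$

to be orthonormal. The following eight vectors of $\Gamma(G)$ have the indicated coordinates:

$$
\begin{aligned}
a_1-a_2&=\tfrac12(1,-1,1,-1), & a_2-a_3&=\tfrac12(1,1,-1,1),\\
a_3-a_4&=\tfrac12(-1,1,1,-1), & a_4-a_1&=\tfrac12(-1,-1,-1,1),\\
b+a_1+a_2&=\tfrac12(1,1,1,1), & b+a_2+a_3&=\tfrac12(-1,1,1,1),\\
b+a_3+a_4&=\tfrac12(-1,-1,1,1), & b+a_4+a_1&=\tfrac12(1,-1,1,1).
\end{aligned}
$$

Each column is an orthonormal basis. Together with their negatives, the eight vectors exhaust $\{\pm\frac12\}^4$. Moreover, $L=\mathbb Z^4\cup(\mathbb Z+\frac12)^4$, which has determinant $\frac12$.

Choose a set $B$ of $p-4$ unit vectors spanning a complement of the span of $L$. By (2), $L+\langle B\rangle=\mathbb Z^p$. Projection along $B$ thus maps $\mathbb Z^p$ onto $L$. In particular, some unit vector projects to a point $\beta\in(\mathbb Z+\frac12)^4$.

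Let $g\in\{\pm\frac12\}^4$ have the signs of $\beta$, so that $\beta^\top g\ge1$. In the column containing $\pm g$, replace that vector by $\beta$. The resulting four vectors have determinant of absolute value $\beta^\top g$, so they generate a full-rank sublattice of $L$ of index at least two. Hence $B$, one further unit vector, and three vectors of $\Gamma(G)$ generate a proper full-rank sublattice of $\mathbb Z^p$. This contradicts (2) and proves the claim.

Now apply Proposition 3(a) to the vertices of $\gamma(\Pi)$. After negating all potentials if necessary, the vertices are $b'+a_0,\dots,b'+a_r$ for some $b'$. All $r+1$ points occur because the polytope has dimension $r$.

Any $\delta\in\Delta$ is $b'+\sum_i n_ia_i$ with integers summing to one. Applying (3) to $\delta$ and $b'+a_k$ gives $n_k\ge0$ for each $k$. Thus $\delta$ is one of the vertices, and $\Gamma(G)$ is complete with potentials $a_0,\dots,a_r,-b'$. $\square$

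### 3.3. The three-scenario theorem

Proposition 4 describes each block separately. We now show that the blocks fit together with each other and with $A$.

**Theorem 1.** *For integer matrices $A,T,W$, the following are equivalent.*

*(i) $M_S$ is TU for every $S$.*

*(ii) $M_3$ is TU.*

*(iii) $W$ is TU, and the matrix whose rows are the rows of $A$ and the vectors of $\Gamma(E)$ is TU.*

*When these conditions hold, $\Gamma(E_k)$ is complete for every block $E_k$.*

*Proof.* Clearly (i) implies (ii). Condition (iii) implies (i) by Proposition 1. Assume (ii). By Proposition 4, each $\Gamma(E_k)$ has potentials $a^k_0,\dots,a^k_{r_k}$. We translate them so that $a^k_0=0$ and ignore blocks with $r_k=0$.

Build an auxiliary two-scenario program with one recourse variable $u_{ks}$ for each block $k$ and scenario $s$. Its rows are those of $\binom AI$ and the linear forms

$$
a^k_ix+u_{ks}\qquad(0\le i\le r_k,\ s=1,2).\tag{4}
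$$

Call the resulting matrix $N$. It contains all unit rows. The circuits of the auxiliary program are pairs of rows in one block. Each lattice contributed by one auxiliary scenario is therefore a sum of lattices $\langle R_J\rangle$, one from each block. By Proposition 3(b), this sum equals $\Lambda(F)$ for some $F\subseteq E$. Proposition 1 shows that $N$ is TU.

We append the rows $(a^k_i-a^k_j)x$ to $N$ one at a time and show that it stays TU. This will prove (iii).

Suppose that the current matrix $N$ is TU and has $\nu$ columns. Up to sign, a nonzero minor involving the next row is the value of that row at the cofactor vector $v=(x,u)$ of some $\nu-1$ independent rows of $N$. Every entry of $Nv$ lies in $\{0,\pm1\}$. The new row is a difference of two rows in (4), so we need only exclude $(a^k_i-a^k_j)x=\pm2$.

In that case, the two rows take the values $1$ and $-1$ in each scenario, so $u_{k1}=u_{k2}$. Let $Z$ consist of the rows of $N$ that vanish at $v$ and do not involve $u_{k2}$. Take any vector in the kernel of $Z$ and reset its coordinate $u_{k2}$ to its coordinate $u_{k1}$. The result is annihilated by every row that vanishes at $v$, so it is a multiple of $v$.

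Consequently, $Z$ and the row $a^k_jx+u_{k2}$ have a one-dimensional kernel. It is spanned by the vector $v'$ obtained from $v$ by setting $u_{k2}=-a^k_jx$. This integer vector is primitive, since $x$ is a nonzero $\{0,\pm1\}$-vector. It is therefore, up to sign, the cofactor vector of $\nu-1$ rows of $N$, and $Nv'$ has entries in $\{0,\pm1\}$. But the row $a^k_ix+u_{k2}$ has value $\pm2$ at $v'$, a contradiction. $\square$

**Corollary 1.** *Condition (i) can be tested in polynomial time. When it holds, potentials for all blocks can be computed in polynomial time.*

*Proof.* For the first statement, test $M_3$. For the second, observe that a vector $g\in\Lambda(E_k)$ lies in $\Gamma(E_k)$ if and only if $M_3$ stays TU when $g$ is appended to $A$. One direction follows from Theorem 1(iii). The other is the index argument in Case 1 of Proposition 4.

The rows of $T$ in block $k$ are the images of the fundamental circuits of $\binom WI$. They belong to $\Gamma(E_k)$ and span it, so they form a connected graph on the potentials. Start with these rows and their negatives, and repeatedly add any sum of two known vectors that passes the test. This finds all of $\Gamma(E_k)$, which has at most $p^2+p+1$ elements.

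Finally, greedily extend $\{0\}$ to a maximal set whose pairwise differences lie in $\Gamma(E_k)$. By Proposition 3(a), it is a set of potentials. $\square$

**Remark 1.** If $(T,W)$ is drawn from a finite list, combine the list into one scenario with a block-diagonal recourse matrix. Theorem 1 shows that three copies of each type decide whether all samples give a TU matrix.

## 4. Convex Hull and Algorithm for Real Right-Hand Sides

Throughout Sections 4.1–4.3 we assume that $M_3$ is TU, except in the converse part of Theorem 2.

### 4.1. Submodularity of the recourse function

Let $T_k$ and $W_k$ be the parts of $T$ and $W$ in block $k$, and let $D_{sk}$ be the corresponding factor of $D_s$. Let $P_k$ have the potentials of the block as its rows. Each row of $T_k$ belongs to $\Gamma(E_k)$. Hence $T_k=N_kP_k$, where each row of $N_k$ is zero or a difference of two unit vectors. For $\pi\in\mathbb R^{r_k+1}$, define

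$$
Y_{sk}(\pi)=\{y:(N_k\pi+W_ky,\,y)\in D_{sk}\}.
$$

The feasible recourse set of the block is $Y_{sk}(P_kx)$. We omit $s$ and $k$ when discussing one block. Note that $Y(\pi+\mathbf 1)=Y(\pi)$. If a circuit $c$ has $\gamma(c)=a_i-a_j$, affine independence of the potentials gives

$$
c^\top(N_k\pi+W_ky,\,y)=\pi_i-\pi_j.\tag{5}
$$

Call two vectors in $\mathbb R^{E_k}$ *equivalent* if they have the same inner product with every circuit. This means that they differ by a vector $(W_ky,y)$.

**Proposition 5.** *(a) A nonempty bounded box $D$ contains a vector equivalent to $\zeta$ if and only if $c^\top\zeta\le\max_{z\in D}c^\top z$ for every circuit $c$.*

*(b) Suppose that $c^\top\zeta$ lies between $0$ and $c^\top\delta$ for every circuit $c$. Then $\zeta$ is equivalent to a vector $\tilde\delta$ with each $\tilde\delta_e$ between $0$ and $\delta_e$.*

*(c) With $\vee$ and $\wedge$ denoting the componentwise maximum and minimum,*

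$$
Y(\pi)+Y(\pi')\subseteq Y(\pi\vee\pi')+Y(\pi\wedge\pi').
$$

*Proof.* (a) Necessity is clear. If $D$ misses the affine space of vectors equivalent to $\zeta$, separation gives a cycle that violates the inequality. Both sides are additive over a decomposition into conforming circuits. Hence some circuit violates it.

(b) Apply (a) to the box with corners $0$ and $\delta$. The maximum there is $\sum_e(c_e\delta_e)^+\ge(c^\top\delta)^+\ge c^\top\zeta$.

(c) Take $y\in Y(\pi)$ and $y'\in Y(\pi')$, with corresponding points $z,z'\in D_{sk}$. Put $\delta=z'-z$, $\eta=\pi'-\pi$, and $\zeta=(N_k\eta^+,0)$. The number $\eta_i^+-\eta_j^+$ lies between $0$ and $\eta_i-\eta_j$. By (5), part (b) applies.

The points $z+\tilde\delta$ and $z'-\tilde\delta$ lie in $D_{sk}$. They represent feasible recourse decisions at $\pi+\eta^+=\pi\vee\pi'$ and $\pi'-\eta^+=\pi\wedge\pi'$. These decisions sum to $y+y'$. $\square$

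Thus $f(\pi)=\inf\{q^\top y:y\in Y(\pi)\}$ is submodular whenever it does not take the value $-\infty$. We use the following published result on L-convex functions (Murota 2003, Section 7.7). If $f:\mathbb Z^{r+1}\to\mathbb R\cup\{+\infty\}$ is submodular and $f(\pi+\mathbf 1)=f(\pi)$, then

$$
\bar f(\pi)=\int_0^1 f(\lfloor\pi+\tau\mathbf 1\rfloor)\,d\tau\tag{6}
$$

is convex on $\mathbb R^{r+1}$.

### 4.2. Convex hull of the extensive form

For $\tau$ uniform on $[0,1)$, the vector $\lfloor\pi+\tau\mathbf 1\rfloor$ takes at most $r+1$ values modulo multiples of $\mathbf 1$. Denote them by $\pi^l$, and their positive probabilities by $\lambda_l$. Define the Minkowski sum

$$
\bar Y(\pi)=\sum_l\lambda_lY(\pi^l).
$$

Let $\bar D_0$ be $D_0$ with its endpoints rounded inward to integers.

**Theorem 2.** *(a) If $M_3$ is TU, then for every $S$ and all real boxes, the convex hull of the feasible set of (SP) is*

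$$
\{(x,y):(Ax,x)\in\bar D_0,\quad y_{sk}\in\bar Y_{sk}(P_kx)\ \text{ for all }s,k\}.\tag{7}
$$

*In particular, it is the intersection of the single-scenario convex hulls.*

*(b) Conversely, suppose that $M_1$ is TU and that this intersection property holds for $S=3$ and all integer boxes. Then $M_3$ is TU.*

*Proof.* (a) Let $(x,y)$ be a convex combination of feasible points. Clearly $(Ax,x)\in\bar D_0$. Fix $s$, $k$, and a cost $q$ for which $f$ never takes the value $-\infty$. Convexity of (6) gives

$$
q^\top y_{sk}\ge\bar f(P_kx)=\inf\{q^\top y':y'\in\bar Y(P_kx)\}.
$$

The choice $q=0$ shows that $\bar Y(P_kx)$ is nonempty. For the remaining costs the infimum is $-\infty$, because all nonempty sets $Y(\pi)$ have the same recession cone. Since $\bar Y(P_kx)$ is a polyhedron, it contains $y_{sk}$.

Now let $(x,y)$ belong to (7). Define the cell

$$
Z(x)=\{\xi:\lfloor gx\rfloor\le g\xi\le\lceil gx\rceil\ \text{ for every row }g\text{ of }\tbinom AI\text{ and every }g\in\Gamma(E)\}.
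$$

By Theorem 1(iii), this is an integral polytope. Hence $x=\mathbb E\,\xi$ for a random integer point $\xi\in Z(x)$. Every outcome satisfies the first-stage constraints.

Fix a block, and put $\pi=P_kx$, $\varphi=\pi-\lfloor\pi\rfloor$, and $\sigma=P_k\xi-\lfloor\pi\rfloor$. Because $\Gamma(E_k)$ contains every difference of potentials, we have $\sigma_i-\sigma_j\in\{0,1\}$ when $\varphi_i>\varphi_j$, and $\sigma_i=\sigma_j$ when $\varphi_i=\varphi_j$.

When the coordinates are sorted by $\varphi$, the vector $\sigma$ therefore has at most one jump, of size one. Since $\mathbb E\,\sigma=\varphi$, the probability of a jump between two consecutive values of $\varphi$ is their difference. The same description applies to $\lfloor\varphi+\tau\mathbf 1\rfloor$. Thus $P_k\xi$ equals $\pi^l$, modulo multiples of $\mathbf 1$, with probability $\lambda_l$.

Write $y_{sk}=\sum_l\lambda_ly^l_{sk}$ with $y^l_{sk}\in Y_{sk}(\pi^l)$, and use $y^l_{sk}$ on the corresponding event. Doing this for all $s$ and $k$ gives a random feasible solution with mean $(x,y)$.

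(b) For bounded integer boxes, each single-scenario hull equals its linear relaxation. The intersection property gives the same equality for three scenarios. Every vertex of that relaxation therefore has integer $x$. It also has integer $y$, because $W$ is TU. The Hoffman–Kruskal theorem shows that $M_3$ is TU. $\square$

The next corollary shows that the test covers both families in Section 2.2. It also allows continuous variables to be shared by two rows of an arbitrary TU matrix.

**Corollary 2.** *Suppose that $M_1$ is TU. Then $M_3$ is TU if no block of $W$ has more than two rows, or if no row of $M_1$ has more than two nonzeros.*

*Proof.* In the first case, $\dim C(E_k)\le2$. Two nonparallel circuits then generate all integer cycles of the block, since each has an entry $\pm1$ where the other vanishes. Hence every sum $\Lambda(F_1)+\Lambda(F_2)+\Lambda(F_3)$ equals a single $\Lambda(F)$, and Proposition 1 applies.

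In the second case, changing signs of columns leaves at most one $+1$ and one $-1$ in each row (Schrijver 1986). The same sign changes in every scenario give $M_3$ this property. $\square$

### 4.3. Polynomial-time algorithm

Let $\bar f_{sk}$ be (6) for the cost of scenario $s$ on block $k$. Put

$$
\Phi(x)=q_0^\top x+\sum_{s,k}\bar f_{sk}(P_kx).
$$

For rational data, let $\kappa$ be a common denominator of all costs and box endpoints.

**Algorithm 1** Solving (SP) when $M_3$ is TU

**Step 1.** Compute the matrices $P_k$ by Corollary 1.

**Step 2.** Compute $\beta_{skij}=\max\{\pi_i-\pi_j:Y_{sk}(\pi)\ne\emptyset\}$ by linear programming, and form

$$
X=\{x:(Ax,x)\in\bar D_0,\ (a_i^k-a_j^k)x\le\lfloor\beta_{skij}\rfloor\ \text{ for all }s,k,i,j\}.
$$

If one of these programs is infeasible or $X$ is empty, report infeasibility.

**Step 3.** Find $\bar x\in X$ with $\Phi(\bar x)<\min_X\Phi+\kappa^{-2}$.

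**Step 4.** Write $\bar x$ as a convex combination of at most $p+1$ vertices of $Z(\bar x)$. Return the one with the smallest value of $\Phi$, together with optimal recourse decisions.

**Theorem 3.** *If $M_3$ is TU, the data are rational, and the boxes are bounded, then Algorithm 1 solves (SP) in polynomial time.*

*Proof.* By Proposition 5(a) and (5), the set $\{\pi:Y(\pi)\ne\emptyset\}$ is defined by upper bounds on differences. If nonempty, it is $\{\pi:\pi_i-\pi_j\le\beta_{ij}\}$. The largest value of $\pi^l_i-\pi^l_j$ is $\lceil\pi_i-\pi_j\rceil$. Hence $\bar Y(\pi)$ is nonempty exactly when $\pi_i-\pi_j\le\lfloor\beta_{ij}\rfloor$ for all $i,j$.

Thus $X$ is the projection of (7), and $\min_X\Phi$ is the optimal value of (SP). The function $\Phi$ is convex and is evaluated by polynomially many linear programs. On $X$ it is bounded by a number of polynomial encoding length. The ellipsoid method therefore performs Step 3 in polynomial time, working in the affine hull of $X$ (Grötschel et al. 1988, Section 4.3). The decomposition in Step 4 also takes polyn time bounded by a polynomial, since $Z(\bar x)$ is given explicitly.

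The proof of Theorem 2 shows that $\Phi(\bar x)$ is the corresponding average of the values at the vertices. The returned vertex is therefore feasible, and its value exceeds the optimum by less than $\kappa^{-2}$. Since $W$ is TU, the values of $\Phi$ at feasible integer points are multiples of $\kappa^{-2}$. The returned vertex is optimal. $\square$

### 4.4. Two scenarios do not suffice

**Proposition 6.** *There are matrices for which $M_2$ is TU and $M_3$ is not. Feasibility of (SP) with rational data is NP-complete even when $S=1$ and $M_2$ is TU.*

*Proof.* Let $A$ be empty, and let the columns of $T$ be unit vectors. Let each column of $W$ have at most one $+1$, at most one $-1$, and no other nonzeros. After the rows of the second scenario are negated, every column of $M_2$ has this form. Thus $M_2$ is TU.

For the first statement, let $W$ be the incidence matrix of an orientation of $K_4$ with one node deleted, and let $T=I_3$. Then $\Gamma(E)$ contains $(1,1,0)$, $(1,0,1)$, and $(0,1,1)$, whose determinant has absolute value two. By Theorem 1, $M_3$ is not TU.

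For the second statement, we use mixed-integer flows, whose hardness is due to Conforti et al. (2009). Given an instance of exact cover by three-element sets $U_j$, impose

$$
x_j=\sum_{i\in U_j}y_{ji},\qquad \sum_{j:\,i\in U_j}y_{ji}=\tfrac13,\qquad 0\le y_{ji}\le\tfrac13,\qquad x_j\in\{0,1\}.
$$

The matrices have the stated form. The constraints force $y_{ji}=x_j/3$, so they are feasible exactly when an exact cover exists. Membership in NP is standard. $\square$

## 5. Application: Integrated Staffing and Scheduling

### 5.1. Tight second-stage formulations

We first apply the results inside a single second-stage problem. Let $x$ now denote its integer variables and $y$ its continuous variables. For an integer tender vector $\chi=(\chi_0,\chi_1)$, let

$$
\mathcal P(\chi)=\{(x,y)\in\mathbb Z^p\times\mathbb R^n:(Ax+\chi_0,x)\in D_0,\ (Tx+Wy+\chi_1,y)\in D_1\}.
$$

**Corollary 3.** *Suppose that $M_1$ is TU and no block of $W$ has more than two rows. Then formula (7), with $(\chi,x)$ as the integer variables, gives a convex set whose section at every integer $\chi$ is $\operatorname{conv}\mathcal P(\chi)$.*

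*Proof.* The columns of $\chi$ are unit vectors, so appending them preserves total unimodularity of $M_1$. Corollary 2 and Theorem 2 apply. When $\chi$ is integer, it is constant on the cell used in the proof of Theorem 2. $\square$

The convexification of Kim and Mehrotra (2015) is the case of one row per block. Corollary 3 also allows a divisible resource, such as agency hours, to span a two-period block, provided that $M_1$ remains TU.

### 5.2. Shift menus that need no branching

Consider periods $t=1,\dots,m$ and adjustment shifts $j$, each an interval of periods. Let $w_{jt}=1$ if shift $j$ covers period $t$, and $w_{jt}=0$ otherwise. With freely chosen staffing levels $\chi_t$ and real demands $d_{st}$, the constraints of iStaff are

$$
\chi_t+\sum_jw_{jt}(y^+_{sj}-y^-_{sj})-u_{st}+v_{st}=d_{st}\qquad\text{for all }s,t.\tag{8}
$$

All variables are nonnegative, and $\chi$ and $y^\pm$ are integer. The MIR inequalities are

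$$
\chi_t+\sum_jw_{jt}(y^+_{sj}-y^-_{sj})-\frac{u_{st}}{1-d_{st}+\lfloor d_{st}\rfloor}\le\lfloor d_{st}\rfloor.\tag{9}
$$

The *shift graph* has node set $V=\{0,\dots,m\}$. It has an edge $\{t-1,t\}$ for each period and an edge $\{a,b\}$ for each shift covering periods $a+1,\dots,b$. A graph is *outerplanar* if its nodes can be placed on a circle so that its edges are noncrossing chords.

**Theorem 4.** *The matrix of (8) is TU for every number of scenarios if and only if the shift graph is outerplanar. In that case (8), (9), and nonnegativity describe the convex hull of the whole model, for all real demands.*

*Proof.* Unit columns and negated copies of columns do not affect total unimodularity. We may thus take $A$ empty, $T=I_m$, and $W_{tj}=w_{jt}$. This $W$ is TU.

Write the period coordinates of a cycle as $c_t=\psi_t-\psi_{t-1}$, where $\psi\in\mathbb R^V$ is defined up to a constant. Its coordinate for shift $\{a,b\}$ is then $\psi_a-\psi_b$. The circuits correspond to the indicators $\psi=\mathbf 1_U$ for which both $U$ and $V\setminus U$ are nonempty and induce connected subgraphs.

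The map $\gamma$ identifies $\mathbb Z^V/\mathbb Z\mathbf 1$ with $\mathbb Z^m$. The unit vectors belong to $\Gamma(E)$, since they come from $U=\{t,\dots,m\}$. By Theorem 1, we must decide whether every family of these indicators generates a pure lattice.

Suppose that the graph is outerplanar. Two disjoint connected node sets cannot interleave on the circle, so each $U$ is a circular arc. Replacing $U$ by its complement only changes a sign, so we may assume that $0\notin U$. The indicators then form an interval matrix, which is TU.

Otherwise, the graph has a $K_4$ or $K_{2,3}$ minor (Chartrand and Harary 1967). Since the graph is connected, we may enlarge the branch sets so that they partition $V$. In both cases below, normalize $\psi$ to vanish on $V_4$.

- For $K_4$ with branch sets $V_1,\dots,V_4$, take $U=V_1\cup V_2$, $V_1\cup V_3$, and $V_2\cup V_3$.
- For $K_{2,3}$ with sides $\{V_0,V_4\}$ and $\{V_1,V_2,V_3\}$, take $U=V_0$ and the three sets $V_0\cup V_i\cup V_j$ with $1\le i<j\le3$.

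Each family generates $2\cdot\mathbf 1_{V_1}$. Neither generates $\mathbf 1_{V_1}$, because the three values of each generator on $V_1,V_2,V_3$ have an even sum. This proves the equivalence.

For the convex hull, regard $\chi$ and all $y_s^\pm$ together as the integer variables. Each continuous block $(u_{st},v_{st})$ has one row, so Corollary 2 and Theorem 2 apply. By (7), it suffices to convexify each set

$$
\{(\eta,u,v)\in\mathbb Z\times\mathbb R_+^2:\eta-u+v=d_{st}\}.
$$

This requires exactly the MIR inequality (Miller and Wolsey 2003). $\square$

The shift graph is outerplanar whenever any two shifts are nested or disjoint. Some overlapping menus also qualify. With four-hour demand periods, divide each day into two 12-hour shifts and also into three 8-hour shifts. The circular order of hours $12,0,4,8,16,20,24$ gives a noncrossing drawing of one day, and successive days share only one node.

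The hospital menu of Kim and Mehrotra does not qualify. Its 12-hour shifts starting at 8:00, 10:00, and 12:00 produce a subdivision of $K_4$ with branch nodes at hours $10,12,20,22$. Total unimodularity thus fails even before weekly scheduling patterns are introduced.

## 6. Concluding Remarks

For fixed technology and recourse matrices, total unimodularity for every sample size is a property of three scenarios. It makes each recourse block submodular in suitable coordinates. That structure in turn permits an exact treatment of fractional right-hand sides, which total unimodularity of one or two scenarios does not provide.

The results have limits. Theorem 4 concerns freely chosen period staffing levels. A model with weekly patterns or a float pool can be tested by Corollary 1, but we give no graph characterization for it. We also have not determined whether Corollary 3 holds for every system with $M_3$ TU. Finally, Kim and Mehrotra obtain large computational gains by branching first on a few aggregate quantities. It remains open how to find the fewest such quantities whose fixing makes a given model pass the three-scenario test.

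## Appendix A: Multistage Programs

Suppose that stage $h$ has a fixed integer matrix acting on the variables of stages $1,\dots,h$. A scenario tree has one copy of these rows and of the stage-$h$ variables at each node of level $h$.

**Corollary 4.** *The extensive form is TU for every scenario tree if and only if it is TU for the complete ternary tree. This can be decided in time polynomial in the total size of the stage matrices.*

*Proof.* We use induction on the number of stages. Fix a tree for all stages but the last. Regard its variables as one first stage, and regard one new child of every leaf as one scenario. By Theorem 1, the following are equivalent.

1. Attaching any number of children to each leaf gives a TU matrix.
2. Attaching three children to each leaf gives a TU matrix.
3. The last-stage recourse matrix is TU, and the shorter tree gives a TU matrix after the vectors $\Gamma(E)$ of the last stage are appended to the rows of the preceding stage.

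The first assertion follows by induction.

For the algorithm, test a single path with three last-stage children. If its matrix is not TU, reject. Otherwise compute $\Gamma(E)$ by Corollary 1, append it to the preceding stage, and delete the last stage. Repeat until one stage remains, and test its matrix. A TU matrix with $p$ columns has at most $p^2+p+1$ distinct rows (Heller 1957), so all intermediate systems have polynomial size. $\square$
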